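\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\barom}{\overline{\Omega}}
\newcommand{\Dom}{\partial\Omega}
\newcommand{\cB}{\overline{B}}
\DeclareMathOperator{\conv}{conv}

\title{The $\infty$-eigenvalue problem:\\ a uniqueness set for the ground states\\ and generic simplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize\noindent{\bf ABSTRACT.}
Let $\Omega\subset\R^N$ be a bounded domain with inradius $R$. We prove that a ground state of the $\infty$-Laplacian in $\Omega$ is determined by its values on a purely geometric set. This set consists of the points which are joined to the boundary by a balanced family of segments of length $R$. It follows that, for an open and dense set of smooth bounded domains in every dimension $N\ge2$, the first $\infty$-eigenvalue is simple and the whole family of normalized first eigenfunctions of the $p$-Laplacian converges as $p\to\infty$. The set cannot be replaced by the set of centers of the largest inscribed balls, which carries the limit optimal transport problem: we construct a smooth domain with only one largest inscribed ball and a continuum of normalized ground states.

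\medskip
\noindent{\bf AMS (MOS) Subject Classification.} 35J70, 35P30, 35D40, 35B51.\par}

\section{INTRODUCTION}

Let $\Omega$ be a bounded domain (an open and connected set) of $\R^N$, $N\geq 2$. The first eigenvalue $\lambda_p$ of the $p$-Laplacian is the number for which
\[
\left\{\begin{array}{ll}
-\operatorname{div}(|\nabla u|^{p-2}\nabla u)=\lambda_p|u|^{p-2}u & \text{in }\Omega,\\
u=0 & \text{on }\Dom
\end{array}\right.
\]
has a positive solution. This eigenvalue is simple, so there is exactly one positive solution $u_p$ with $\|u_p\|_p=1$.

Let $d$ be the distance from $\Dom$ and let $R=\max_\Omega d$. Juutinen, Lindqvist and Manfredi \cite{JLM} proved that $\lambda_p^{1/p}\to1/R$ as $p\to\infty$, and that the cluster points of $(u_p)_p$ are positive viscosity solutions of
\begin{equation}\label{eq}
\min\Big\{|\nabla u|-\frac uR\,,\,-\Delta_\infty u\Big\}=0\quad\text{in }\Omega
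\end{equation}
which vanish on $\Dom$. Here $\Delta_\infty u=\sum_{i,j}u_{x_i}u_{x_j}u_{x_ix_j}$. Such solutions are called \emph{ground states}. Champion, De Pascale and Jimenez \cite{CDJ} showed that the measures $f_p=u_p^{p-1}dx$ concentrate on the \emph{high ridge} $M=\{x\in\Omega: d(x)=R\}$, and that in the limit this mass is optimally transported to $\Dom$ along segments of length $R$. They also suggested that these segments should play a role in the analysis of (\ref{eq}). The duality behind their result was developed further in \cite{BK}.

Simplicity may be lost in the limit, and without it the argument of \cite{JLM} gives convergence only along subsequences. The comparison principle of \cite{JLM} requires functions which stay positive up to the boundary, so it does not apply to ground states on the whole of $\Omega$. Yu \cite{Yu} proved uniqueness for a class of domains, including the ball and the stadium, in which $d$ is itself a ground state. Hynd, Smart and Yu \cite{HSY} showed that uniqueness fails in a dumbbell made of two equal discs: the values at the two centers need not be equal. For the structure of ground states in convex polygons see \cite{LL}.

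The aim of this paper is to locate the source of non-uniqueness in an arbitrary domain. The results of \cite{CDJ} and \cite{HSY} suggest that it is the high ridge. The right set turns out to be larger. We call \emph{pole} a point from which segments of length $R$ run inside $\Omega$ to the boundary, in directions whose convex hull contains the origin (Definition \ref{defpole}). A point of $M$ is a pole, and its segments are the possible transport rays of \cite{CDJ}. A general pole, however, may be at distance less than $R$ from other parts of the boundary. We prove the following.

\begin{itemize}
\item In every bounded domain, two ground states which agree at the poles are equal. More generally, a comparison principle holds with the inequality assumed only at the poles (Theorem \ref{main}).
\item For an open and dense set of smooth bounded domains the ground state is unique up to a constant factor, and the whole family $(u_p)_p$ converges (Theorems \ref{simple} and \ref{generic}). No convexity or topological assumption is made.
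\item In every dimension $N\geq2$ there is a smooth domain, diffeomorphic to a ball, whose high ridge is a single point and which has a continuum of normalized ground states (Theorem \ref{example}).
\end{itemize}

The poles thus play the role that the Aubry set plays for critical Hamilton--Jacobi equations \cite{FS}. Our proof builds on three known tools: comparison with cones \cite{CEG}, the patching of regions of small slope \cite{J,CGW}, and the idea of Armstrong and Smart \cite{AS} of comparing maxima and minima over balls. The new ingredient is to compare $u(x)$ with $v(y)$ for $|x-y|\le\delta u(x)$, so that the radius of the ball is proportional to the height. This choice respects both the boundary condition and the critical constant $1/R$. It forces the extremal pairs $(x,y)$ to slide along straight segments of length exactly $R$, and a first variation shows that these segments are balanced.

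Section \S2 contains the definitions and the slope estimates. The comparison principle is proved in section \S3 and is applied to the limit $p\to\infty$ in section \S4. The example is constructed in section \S5.

\section{DEFINITIONS AND PRELIMINARY RESULTS}

\subsection*{Ground states and poles}

By a \emph{subsolution} we mean a function $u\in C(\barom)$, with $u\ge0$ in $\Omega$ and $u=0$ on $\Dom$, which is a viscosity subsolution of (\ref{eq}). Thus, if a $C^2$ function $\varphi$ touches $u$ from above at $x\in\Omega$, then $|\nabla\varphi(x)|\le u(x)/R$ or $\Delta_\infty\varphi(x)\ge0$.

By a \emph{supersolution} we mean a function $v\in C(\barom)$, with $v>0$ in $\Omega$, which is a viscosity supersolution of (\ref{eq}). Thus, if $\varphi$ touches $v$ from below at $x\in\Omega$, then $|\nabla\varphi(x)|\ge v(x)/R$ and $\Delta_\infty\varphi(x)\le0$.

A ground state is a function which is both. It is \emph{normalized} if its maximum is $1$. By \cite{JLM}, every sequence $p_n\to\infty$ has a subsequence along which $u_{p_n}$ converges uniformly to a normalized ground state.

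\begin{definition}\label{defpole}
A unit vector $e$ is a \emph{ray at} $x\in\Omega$ if $x+Re\in\Dom$ and, for some $\kappa>0$,
\[
B\big(x+\lambda e,\kappa(R-\lambda)\big)\subset\Omega\qquad\text{for all }\lambda\in[0,R).
\]
The point $x$ is a \emph{pole} if the origin belongs to the convex hull of the rays at $x$.

If $\Dom$ is of class $C^1$, with outer unit normal $\nu$, a ray $e$ at $x$ is \emph{normal} if $e=\nu(x+Re)$. The point $x$ is a \emph{normal pole} if the origin belongs to the convex hull of the normal rays at $x$.
\end{definition}

Every $x\in M$ is a pole, and a normal pole if $\Dom$ is $C^1$. Indeed, the directions from $x$ to its nearest boundary points are rays, normal in the $C^1$ case. If their convex hull missed the origin, $d$ would increase in some direction.

All these notions are invariant under dilations. In the rest of this section and in section \S3 we assume that $R=1$.

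\subsection*{Slopes of supersolutions}

A function $v\in C(\Omega)$ satisfies \emph{comparison with cones from below} if
\begin{equation}\label{C}
\min_{\overline G}\big(v+b|\cdot-z|\big)=\min_{\partial G}\big(v+b|\cdot-z|\big)\quad\text{for all open }G\Subset\Omega,\ z\notin G,\ b\in\R .
\end{equation}
Viscosity solutions of $-\Delta_\infty v\ge0$ have this property \cite{CEG}. For $0<r<d(x)$ we set
\[
S_r(x)=\frac1r\Big(v(x)-\min_{\cB(x,r)}v\Big),\qquad S(x)=\inf_{0<r<d(x)}S_r(x).
\]
The following facts are classical; we include the short proofs.

\begin{lemma}\label{super}
Let $v$ satisfy (\ref{C}) and let $0<r<d(x)$.
\begin{enumerate}
\item[(a)] The minimum of $v$ on $\cB(x,r)$ is attained on the sphere, and $v(y)\ge v(x)-S_r(x)|y-x|$ in $\cB(x,r)$. Consequently $S_r(x)$ is nondecreasing in $r$, the function $S$ is upper semicontinuous, and the Lipschitz constant of $v$ on $B(x,\rho)$ tends to $S(x)$ as $\rho\to0$.
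\item[(b)] If $y\in\partial B(x,r)$ is a minimum point of $v$ on $\cB(x,r)$, then $S(y)\ge S_r(x)$.
\item[(c)] If $v$ is a supersolution, then $S\ge v$ in $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply (\ref{C}) first with $b=0$, and then with $G=B(x,r)\setminus\{x\}$, $z=x$ and $b=S_r(x)$. The consequences follow because $S_r$ is continuous in $x$.

For (b), let $z$ be a point of the segment $[x,y)$. By (a), $v(z)\ge v(y)+S_r(x)|z-y|$. So the Lipschitz constant of $v$ on any ball centered at $y$ is at least $S_r(x)$.

For (c), let $0<c<m=\min_{\cB(x,r)}v$. The function $v+c\sqrt{\eps^2+|\cdot-x|^2}$ has no local minimum in $B(x,r)$, since the gradient of the second term has norm less than $v$. Hence $m+c\sqrt{\eps^2+r^2}\le v(x)+c\eps$. Letting $\eps\to0$ and $c\to m$ gives $S_r(x)\ge m$, and we let $r\to0$.
\end{proof}

If $v\ge0$ satisfies (\ref{C}), then $S_r(x)\le v(x)/r$. Letting $r\to d(x)$ in (a) we obtain
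\begin{equation}\label{harnack}
v(y)\ge v(x)\Big(1-\frac{|y-x|}{d(x)}\Big)\ \text{ in }B(x,d(x)),\qquad |\nabla v|\le\frac vd\ \text{ a.e. in }\Omega .
\end{equation}

\subsection*{Slopes of subsolutions}

A subsolution $u$ satisfies comparison from above only with cones which are steep enough. Namely, if $G\subset\Omega$ is open and $z\notin G$, then
\begin{equation}\label{U}
\max_{\overline G}\big(u-b|\cdot-z|\big)=\max_{\partial G}\big(u-b|\cdot-z|\big)\qquad\text{whenever } b>\sup_Gu .
\end{equation}
Otherwise, for small $\eps>0$, the function $\varphi=b|\cdot-z|-\eps|\cdot-z|^2$ plus a constant would touch $u$ from above at a point of $G$. At this point $|\nabla\varphi|>u$ and $\Delta_\infty\varphi=-2\eps|\nabla\varphi|^2<0$, which is impossible.

Taking $G=\Omega$ and $z\in\Dom$ in (\ref{U}) gives
\begin{equation}\label{ud}
u\le\|u\|_\infty\,d\quad\text{in }\Omega .
\end{equation}
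We denote the descent slope of $u$ by
\[
D(x)=\limsup_{z\to x}\frac{(u(x)-u(z))^+}{|x-z|}.
\]

\begin{lemma}\label{sub}
Let $u$ be a subsolution, $0<r<d(x)$, $m=\max_{\cB(x,r)}u$ and $b=(m-u(x))/r$.
\begin{enumerate}
\item[(a)] $D(x)\le\max\{m,b\}$.
\item[(b)] If $y\in\partial B(x,r)$ and $u(y)=m$, then $b\le\max\{m,D(y)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $b'>\max\{m,b\}$. For $z$ close to $x$ we have $u\le u(z)+b'|\cdot-z|$ on $\partial B(x,r)$. By (\ref{U}) with $G=B(x,r)\setminus\{z\}$ this inequality holds at $x$. Hence $D(x)\le b'$.

(b) If $b>m$, then (\ref{U}) gives $u\le u(x)+b|\cdot-x|$ in $B(x,r)$. So $u(y)-u(z)\ge b|y-z|$ for $z\in[x,y]$, and $D(y)\ge b$.
\end{proof}

\section{THE COMPARISON PRINCIPLE}

The main theorem of the paper is the following.

\begin{theorem}\label{main}
Let $\Omega$ be a bounded domain, $u$ a subsolution and $v$ a supersolution.
\begin{enumerate}
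\item If $u\le v$ at every pole, then $u\le v$ in $\Omega$.
\item If $\Dom$ is of class $C^1$ and $u$ is a ground state, it is enough to assume that $u\le v$ at every normal pole.
\end{enumerate}
In particular, a ground state is determined by its values at the poles, and by its values at the normal poles when $\Dom$ is of class $C^1$.
\end{theorem}

The proof requires several lemmas. The first one replaces $v$ by a function whose slope is bounded away from zero. The others analyze a two-point maximum problem.

\subsection*{Removing the small slopes}

We use the patching construction of \cite{CGW}. The additional point is that it preserves the inequality $S\ge v$.

\begin{lemma}\label{patch}
Let $v$ be a supersolution and $\sigma>0$. There is $w\in C(\barom)$ which satisfies (\ref{C}) and is such that
\[
v\le w\le\max\{v,\sigma\},\qquad S^w\ge\max\{w,\sigma\}\quad\text{in }\Omega,
\]
where $S^w$ denotes the slope $S$ computed for $w$.
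\end{lemma}

\begin{proof}
In this proof $S$ and $S_r$ refer to $v$. The set $O=\{x\in\Omega:S(x)<\sigma\}$ is open. We put $w=v$ on $\barom\setminus O$, and for $x\in O$ we put
\[
w(x)=\inf\big\{v(z)+\sigma\,\mathrm{length}(\gamma)\big\}.
\]
The infimum is taken over the rectifiable curves $\gamma$ which join $x$ to a point $z\in\partial O$ and lie in $O$ except for this endpoint.

By Lemma \ref{super}(a), $v$ is locally $\sigma$-Lipschitz in $O$, so $w\ge v$. The function $w$ is locally $\sigma$-Lipschitz in $O$, and $w(x)\le v(z)+\sigma|x-z|$ if $z$ is a point of $\partial O$ nearest to $x\in O$. Hence $w\in C(\barom)$.

\emph{Step 1: $w\le\sigma$ in $O$.} Let $x\in O$, so that $v(x)\le S(x)<\sigma$, and let $\eps>0$. Starting from $x_0=x$, let $x_{j+1}$ be a minimum point of $v$ on the sphere of center $x_j$ and radius $r_j=\min\{\eps,d(x_j)/2\}$. By Lemma \ref{super}, $S(x_j)\ge S(x)\ge v(x)$ for all $j$. Therefore
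\[
0<v(x_j)\le v(x)(1-L_j),\qquad L_j=r_0+\dots+r_{j-1}.
\]
Thus $L_j<1$ and $r_j\to0$, so $(x_j)_j$ converges to a point of $\Dom$. Let $z$ be the first point at which the polygonal curve through the $x_j$ leaves $O$, and let $L\le1$ be the length up to $z$. By the uniform continuity of $v$ we have $v(z)\le v(x)(1-L)+o(1)$ as $\eps\to0$. It follows that
\[
w(x)\le v(x)(1-L)+\sigma L+o(1)\le\sigma+o(1).
\]

\emph{Step 2: ascent and descent.} Put $m(x)=\max\{S(x),\sigma\}$. By Step 1 and Lemma \ref{super}(c), $m\ge\max\{w,\sigma\}$. We claim that for every $x\in\Omega$:
\begin{enumerate}
\item[(i)] $w(y)\le w(x)+(m(x)+o(1))|y-x|$ as $y\to x$;
\item[(ii)] for every small $r$ there is $y\in\partial B(x,r)$ with $w(y)\le w(x)-m(x)r$.
\end{enumerate}
If $x\in O$ both are clear, since $w(x)=\min_{\partial B(x,r)}w+\sigma r$ whenever $\cB(x,r)\subset O$.

Let $x\notin O$. Given $y$ near $x$, let $z$ be the first point outside $O$ on the segment from $y$ to $x$. Then $w(y)\le v(z)+\sigma|y-z|$ and $v(z)\le v(x)+(S(x)+o(1))|z-x|$, which gives (i). For (ii) take a minimum point $y$ of $v$ on $\partial B(x,r)$. By Lemma \ref{super}(b), $y\notin O$, so $w(y)=v(y)\le w(x)-S(x)r$.

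\emph{Step 3: $w$ satisfies (\ref{C}).} Otherwise, for some $G$, $z$ and $b$, the minimum points of $w+b|\cdot-z|$ on $\overline G$ form a compact subset of $G$. Among them choose $x$ with the least value of $w$. Moving from $x$ along the line through $z$ and using (i), we get $|b|\le m(x)$. Then the point $y$ given by (ii) is also a minimum point, and $w(y)<w(x)$. This is a contradiction.

Finally, (ii) gives $S^w\ge m$.
\end{proof}

\subsection*{A two-point maximum problem}

We fix a subsolution $u\not\equiv0$ and a number $\delta>0$ with $3\delta\|u\|_\infty\le1$. By (\ref{ud}), $\delta u\le d/3$.

Let $V\in C(\barom)$ satisfy (\ref{C}). In this subsection $S$ and $S_r$ refer to $V$, while $D$ refers to $u$. We assume that $S>0$ in $\Omega$ and that
\begin{equation}\label{H}
V(y)\ge u(x)\qquad\text{whenever }x\in\Omega\text{ and }|y-x|\le\delta u(x).
\end{equation}
We call $(x,y)$ a \emph{contact pair of height} $t>0$ if $u(x)=V(y)=t$ and $|y-x|\le\delta t$.

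For such a pair, $y$ is a minimum point of $V$ on $\cB(x,\delta t)$. Since $S(y)>0$, it is not a local minimum point, and so
\begin{equation}\label{sphere}
|y-x|=\delta t .
\end{equation}
For $z\in[x,y)$ the point $y$ also minimizes $V$ on $\cB(z,|z-y|)\subset\cB(x,\delta t)$. Hence Lemma \ref{super}(b) gives
\begin{equation}\label{segment}
V(z)\le t+S(y)|z-y|\qquad\text{for all }z\in[x,y].
\end{equation}
Moreover
\begin{equation}\label{umax}
u\le t\qquad\text{on }\cB(y,\delta t),
\end{equation}
because a point of this ball where $u>t$ would give $V(y)>t$ by (\ref{H}). Note that this ball is contained in $\Omega$, since $d(y)\ge2\delta t$.

\begin{lemma}\label{highest}
Let $(x,y)$ be a contact pair of height $t$, and assume that there is no contact pair of larger height. Then
\[
\frac{S(y)}{1+\delta S(y)}\le D(x)\le t .
\]
\end{lemma}

\begin{proof}
Put $s=S(y)$ and $a=s/(1+\delta s)$, so that $0<\delta a<1$ and $s(1-\delta a)=a$. Let $\rho>0$ be small.

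Let $z\in[x,y]$ with $|z-x|=\rho$, and let $y'$ be a minimum point of $V$ on the sphere $\partial B(y,(1-\delta a)\rho)$. Then
\[
V(y')\le t-a\rho,\qquad |y'-z|\le\delta t-\rho+(1-\delta a)\rho=\delta(t-a\rho).
\]
So $u(z)>t-a\rho$ would contradict (\ref{H}). Hence $u(z)\le t-a\rho$, and $D(x)\ge a$.

Assume now that $D(x)>t$. Let $x'$ be a maximum point of $u$ on $\cB(x,\rho)$. For $\rho$ small we have $u(x')<D(x)$, so Lemma \ref{sub}(a) gives
\[
u(x')\ge t+D(x)\rho\ge t+a\rho .
\]
Let $z'\in[x,y]$ with $|z'-y|=(1-\delta a)\rho$. By (\ref{segment}),
\[
V(z')\le t+a\rho\le u(x'),\qquad |z'-x'|\le\rho+\delta t-(1-\delta a)\rho=\delta(t+a\rho)\le\delta u(x').
\]
By (\ref{H}), $(x',z')$ is a contact pair. Its height is larger than $t$, a contradiction.
\end{proof}

In the next two lemmas we assume in addition that
\begin{equation}\label{critical}
S\ge V>0\ \text{ in }\Omega,\quad\text{and there is a contact pair }(x_0,y_0)\text{ of maximal height }t .
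\end{equation}
We put
\[
r=\delta t\le\frac13,\qquad s=\frac t{1-r},\qquad E=\{e\in\R^N:\ |e|=1,\ V(x_0+re)=t\}.
\]
The set $E$ is compact and nonempty. For every $e\in E$, the pair $(x_0,x_0+re)$ is a contact pair of maximal height.

\begin{lemma}\label{straight}
Assume (\ref{critical}). Then for every $e\in E$
\begin{equation}\label{equalities}
V(x_0)=S_r(x_0)=S(x_0+re)=s,\qquad D(x_0)=t .
\end{equation}
Moreover $e$ is a ray at $x_0$. For every $\lambda\in[0,1)$, the points
\[
x_\lambda=x_0+\lambda e,\qquad y_\lambda=x_\lambda+\delta t_\lambda e,\qquad\text{where }t_\lambda=(1-\lambda)t,
\]
form a contact pair of height $t_\lambda$.
\end{lemma}

\begin{proof}
By Lemma \ref{super}(b) and (\ref{critical}), $S(x_0+re)\ge S_r(x_0)\ge V(x_0)$. Also
\[
V(x_0)=t+rS_r(x_0)\ge t+rV(x_0),
\]
so $V(x_0)\ge s$. On the other hand $s/(1+\delta s)=t$, so Lemma \ref{highest} gives $S(x_0+re)\le s$. Thus all these inequalities are equalities, and then Lemma \ref{highest} gives $D(x_0)=t$. This proves (\ref{equalities}).

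Consider the following property of $\lambda\in[0,1)$:
\begin{center}
$(x_\lambda,y_\lambda)$ is a contact pair of height $t_\lambda$, \ $D(x_\lambda)\le t$ \ and \ $S(y_\lambda)\ge s$.
\end{center}
It holds for $\lambda=0$. We assume it for $\lambda$ and prove it for $\mu=\lambda+\rho$, where $0<\rho\le\delta t_\lambda/2$. As $1-\lambda$ may be multiplied by $1-r/2$ at each step, this proves the property on all of $[0,1)$.

The ball $\cB(x_\mu,\rho)$ is contained in $\cB(y_\lambda,\delta t_\lambda)$ and has $x_\lambda$ on its boundary. By (\ref{umax}), the maximum of $u$ on it is $t_\lambda=u(x_\lambda)$. Lemma \ref{sub}(b) gives $(t_\lambda-u(x_\mu))/\rho\le t$, that is,
\[
u(x_\mu)\ge t_\mu .
\]
Let $y'$ be a minimum point of $V$ on $\partial B(y_\lambda,(1-r)\rho)$. Then
\[
V(y')\le t_\lambda-s(1-r)\rho=t_\mu,\qquad
|y'-x_\mu|\le|y'-y_\lambda|+|y_\lambda-x_\mu|=\delta t_\mu .
\]
By (\ref{H}), $(x_\mu,y')$ is a contact pair of height $t_\mu$. By (\ref{sphere}), the triangle inequality above is an equality. Since $y_\lambda-x_\mu$ is a positive multiple of $e$, this forces $y'=y_\mu$. Finally $S(y_\mu)\ge s$ by Lemma \ref{super}(b), and $D(x_\mu)\le t$ by Lemma \ref{sub}(a) applied in $\cB(x_\mu,\rho)$.

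It follows that $B(x_\lambda,r(1-\lambda))\subset\Omega$ for all $\lambda\in[0,1)$. As $\lambda\to1$ we have $y_\lambda\to x_0+e$ and $V(y_\lambda)\to0$. Since $V>0$ in $\Omega$, we get $x_0+e\in\Dom$. So $e$ is a ray at $x_0$.
\end{proof}

\begin{lemma}\label{balanced}
Assume (\ref{critical}). Then $0\in\conv E$.
\end{lemma}

\begin{proof}
Otherwise there is a unit vector $\zeta$ such that $\max_{e\in E}\zeta\cdot e=-c<0$. Fix $\eta\in(0,c)$ so small that
\begin{equation}\label{eta}
2\eta<\delta s(c-\eta).
\end{equation}
For small $\tau>0$ we set
\[
x=x_0+\tau\zeta,\qquad\lambda=\frac\tau\eta,\qquad t'=t\big(1-\lambda+(c-\eta)\tau\big),\qquad\rho=\lambda+\delta t'.
\]
Let $y'=x+\rho e'$ be a minimum point of $V$ on $\partial B(x,\rho)$, and let $z=x+\lambda e'$. Then $|y'-z|=\delta t'$. We shall prove that $V(y')<t'\le u(z)$ for small $\tau$, which contradicts (\ref{H}). We use the elementary inequality
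\begin{equation}\label{elem}
|\lambda\omega\pm\tau\zeta|\le\lambda\pm\tau\,\zeta\cdot\omega+\frac{\tau^2}{2\lambda}=\lambda\pm\tau\,\zeta\cdot\omega+\frac{\eta\tau}2,\qquad|\omega|=1 .
\end{equation}

\emph{Estimate of $u(z)$.} As $\tau\to0$ we have $x\to x_0$ and $\rho\to r$. So the cluster points of $e'$ belong to $E$, and $\zeta\cdot e'\le-c+o(1)$. By (\ref{elem}),
\[
|z-x_0|\le\lambda-c\tau+\frac{\eta\tau}2+o(\tau).
\]
Since $D(x_0)=t$, we have $u(z)\ge t-t|z-x_0|-o(\tau)$. Hence $u(z)\ge t'$ for small $\tau$.

\emph{Estimate of $V(y')$.} Choose $e\in E$ with $\zeta\cdot e=-c$. By (\ref{segment}) and (\ref{equalities}),
\[
V(x_0+\lambda e)\le t+s(r-\lambda)=s(1-\lambda).
\]
Moreover $S_r(x)\to S_r(x_0)=s$. By Lemma \ref{super}(a) and (\ref{elem}), for small $\tau$,
\[
V(x)\le V(x_0+\lambda e)+S_r(x)\,|\lambda e-\tau\zeta|\le s\big(1+(c+\eta)\tau\big).
\]
Next, $S_\rho(x)\ge V(x)$ gives $V(y')\le(1-\rho)V(x)$. We compute
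\[
1-\rho=(1-r)(1-\lambda)-r(c-\eta)\tau .
\]
Since $s(1-r)=t$ and $sr=\delta st$, we obtain
\begin{align*}
V(y')&\le t\big(1+(c+\eta)\tau\big)\big(1-\lambda-\delta s(c-\eta)\tau\big)\\
&=t'+t\big(2\eta-\delta s(c-\eta)\big)\tau+O(\tau^2).
\end{align*}
By (\ref{eta}), this is less than $t'$ for small $\tau$.
\end{proof}

To identify the rays at a $C^1$ boundary we use a theorem of Bhattacharya \cite{Bh}: a nonnegative $\infty$-harmonic function in a half-space which vanishes continuously on the boundary is a multiple of the distance from the boundary.

\begin{lemma}\label{normal}
Assume (\ref{critical}). If $\Dom$ is of class $C^1$ and $u$ is a ground state, then every $e\in E$ is a normal ray at $x_0$.
\end{lemma}

\begin{proof}
Let $q=x_0+e$ and $\nu=\nu(q)$. Extend $u$ by zero outside $\Omega$. By (\ref{harnack}) and (\ref{ud}), this extension is Lipschitz. The functions $u^h(y)=u(q+hy)/h$ solve
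\[
\min\{|\nabla u^h|-hu^h,\,-\Delta_\infty u^h\}=0\quad\text{in }(\Omega-q)/h .
\]
Along a sequence $h\to0$ they converge locally uniformly to a function $U\ge0$. This function vanishes on $\{y\cdot\nu\ge0\}$ and solves $\min\{|\nabla U|,-\Delta_\infty U\}=0$ in $\{y\cdot\nu<0\}$. Since $\Delta_\infty\varphi=0$ wherever $\nabla\varphi=0$, the function $U$ is $\infty$-harmonic in this half-space. By \cite{Bh}, $U(y)=\alpha(-y\cdot\nu)^+$ for some $\alpha\ge0$.

We apply Lemma \ref{straight} and (\ref{umax}) with $1-\lambda=h$. In the limit they give $U(-e)=t>0$ and $U\le t$ on $\cB(-e+re,r)$. So $\alpha>0$, and $\nabla U(-e)=-\alpha\nu$ is a positive multiple of the outer normal $-e$ of this ball at the point $-e$. Hence $e=\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $u\not\equiv0$. Fix $\delta$ as above and $\sigma>0$, and let $w$ be given by Lemma \ref{patch}. Since $S^w\ge\sigma$ and $w\ge0$, we have $w\ge\sigma d$. For $\eps\ge0$ put
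\[
K_\eps=\sup\Big\{\frac{u(x)}{w(y)+\eps}:\ x\in\Omega,\ |y-x|\le\delta u(x)\Big\}.
\]
For these pairs $d(y)\ge\frac23d(x)$, so (\ref{ud}) gives $0<K_\eps\le K_0<\infty$. Clearly $K_\eps$ increases to $K_0$ as $\eps$ decreases to $0$.

We first show that the supremum $K_0$ is attained. For $\eps\in(0,1]$ the supremum $K_\eps$ is attained on a compact set of pairs, because $u=0$ on $\Dom$. The function $V=K_\eps(w+\eps)$ satisfies (\ref{C}) and (\ref{H}), and its slope is at least $K_1\sigma$. Its contact pairs are the maximizing pairs. Let $(x^\eps,y^\eps)$ be one of maximal height. By Lemma \ref{highest},
\[
u(x^\eps)\ge t_*:=\frac{K_1\sigma}{1+\delta K_1\sigma}>0 .
\]
So these pairs stay in a compact subset of $\Omega\times\Omega$. Any cluster point as $\eps\to0$ is a maximizing pair for $K_0$.

Now let $V=K_0w$. It satisfies (\ref{C}) and (\ref{H}), and $S\ge V>0$ in $\Omega$. Its contact pairs of height at least $t_*$ form a nonempty compact set, so (\ref{critical}) holds. By Lemmas \ref{straight} and \ref{balanced}, $x_0$ is a pole. Under the assumptions of part 2 it is a normal pole, by Lemma \ref{normal}. In both cases
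\[
t=u(x_0)\le v(x_0)\le w(x_0).
\]
By (\ref{equalities}), $K_0w(x_0)=t/(1-\delta t)$, and therefore $K_0\le1/(1-\delta\|u\|_\infty)$. Taking $y=x$ in the definition of $K_0$ we conclude that
\[
u\le\frac{\max\{v,\sigma\}}{1-\delta\|u\|_\infty}\quad\text{in }\Omega .
\]
It remains to let $\delta\to0$ and $\sigma\to0$.
\end{proof}

\section{THE LINK WITH THE LIMIT AS $p\to\infty$}

We no longer assume that $R=1$. Theorem \ref{main} turns the question of simplicity into a question of elementary geometry.

\begin{theorem}\label{simple}
Let $\Omega$ be a bounded domain. Assume that it has only one pole, or that $\Dom$ is of class $C^1$ and there is only one normal pole. Then there is exactly one normalized ground state $u_\infty$, and
\[
u_p\to u_\infty\quad\text{uniformly on }\barom\text{ as }p\to\infty .
\]
\end{theorem}

\begin{proof}
Given two ground states, multiply one of them by a constant so that they agree at the pole in question. By Theorem \ref{main} they are then equal. Every sequence $p_n\to\infty$ has a subsequence along which $u_{p_n}$ converges uniformly to a normalized ground state, so the whole family converges.
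\end{proof}

In this situation $M$ is a single point $c$. If $\Omega$ is smooth, \cite[Theorem 5.1]{CDJ} then shows that the measures $f_p$ converge weakly* to the Dirac mass at $c$.

\begin{example}
Consider an eccentric shell $\Omega=B(0,\rho_1)\setminus\cB(z,\rho_2)$, with $0<|z|<\rho_1-\rho_2$. Here $2R=\rho_1-\rho_2+|z|$. A point $x$ has at most one normal ray ending on each of the two spheres. So at a normal pole these rays are $e$ and $-e$, and
\[
x=(\rho_1-R)e=z+(\rho_2+R)e .
\]
This forces $e=-z/|z|$. Thus there is only one normal pole, and Theorem \ref{simple} applies.
\end{example}

\subsection*{Generic domains}

Let $\Omega_0$ be a bounded domain of class $C^\infty$, with outer normal $\nu_0$. The nearby domains are those bounded by a normal graph $\{z+h(z)\nu_0(z):z\in\partial\Omega_0\}$, with $h$ small. The $C^k$ topology on domains is defined by the $C^k$ topology on $h$.

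\begin{theorem}\label{generic}
Let $N\ge2$. Among the bounded domains of $\R^N$ of class $C^\infty$ there is a family, open for the $C^2$ topology and dense for the $C^\infty$ topology, whose members have only one normal pole. In each of these domains the normalized ground state is unique and $u_p$ converges to it uniformly as $p\to\infty$.
\end{theorem}

A \emph{configuration} of center $x\in\R^N$ and radius $r>0$ is a family of points $q_0,\dots,q_m\in\Dom$, called its \emph{feet}, with the following properties. The normals $\nu_i=\nu(q_i)$ are affinely independent, and there are $\theta_i>0$ such that
\[
q_i=x+r\nu_i,\qquad\sum_i\theta_i\nu_i=0,\qquad\sum_i\theta_i=1 .
\]
Note that $1\le m\le N$. By Carath\'eodory's theorem, every normal pole is the center of a configuration of radius $R$.

We denote by $A_i$ the second fundamental form of $\Dom$ at $q_i$, with the sign which makes it positive for a ball. The proof of Theorem \ref{generic} requires the following lemma.

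\begin{lemma}\label{transversal}
For a $C^\infty$-dense family of smooth bounded domains the following properties hold.
\begin{enumerate}
\item[(G1)] Two configurations with the same radius have the same center.
\item[(G2)] For every configuration, the only points $q\in\Dom$ with $q=x+r\nu(q)$ are its feet.
\item[(G3)] For every configuration the maps $I-rA_i$ are invertible, and the quadratic form $\sum_i\theta_iA_i(I-rA_i)^{-1}$ is nondegenerate on $W=\bigcap_i\nu_i^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the multijet transversality theorem \cite[Theorem II.4.13]{GG} in the following form. Consider a submanifold of the space of $k$-tuples of jets of functions on $\partial\Omega_0$, taken at $k$ distinct points. If its codimension is larger than $k(N-1)$, then the multijets of $h$ avoid it for a residual set of $h\in C^\infty(\partial\Omega_0)$.

For small values of $h$, the $1$-jets of $h$ correspond diffeomorphically to an open set of pairs $(q,\nu)\in\R^N\times S^{N-1}$, a space of dimension $2N-1$. In the same way the $2$-jets correspond to triples $(q,\nu,A)$. The sets considered below are semialgebraic in these variables, hence finite unions of submanifolds. So it is enough to count dimensions.

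The $k=m+1$ normals of a configuration span a subspace of dimension $m$. They therefore depend on
\[
m(N-m)+(m+1)(m-1)=mN-1
\]
parameters. Adding $x$ and $r$, we see that the $k$-tuples $(q_i,\nu_i)$ which form a configuration fill a set of dimension $kN$. Its codimension is $k(2N-1)-kN=k(N-1)$.

If (G1) fails, there are two configurations with the same radius and distinct centers, having $k$ and $k'$ feet. They have no common foot, because $x=q-r\nu(q)$. Such data fill a set of dimension at most $(k+k')N-1$, whose codimension is larger than $(k+k')(N-1)$.

If (G2) fails, there is a configuration with $k$ feet and one more point $q=x+r\nu$. This point adds only the $N-1$ parameters of $\nu$. The dimension is at most $(k+1)N-1$, and the codimension is larger than $(k+1)(N-1)$.

Finally, for a fixed $k$-tuple $(q_i,\nu_i)$ forming a configuration, (G3) fails only on an algebraic subset of the space of forms $(A_i)$. This subset is proper, since (G3) holds for $A_i=I/(2r)$. So in the space of $k$-tuples of $2$-jets the codimension is larger than $k(N-1)$.

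Only finitely many values of $k$ and $k'$ occur, and residual sets are dense.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
Let $\Omega$ satisfy (G1)--(G3), and let $\Omega_n\to\Omega$ in $C^2$. By Lemma \ref{transversal} and Theorem \ref{simple}, it is enough to show that $\Omega_n$ has only one normal pole for large $n$.

Let $c\in M$ and let $q_0,\dots,q_m$ be a configuration of center $c$ and radius $R$, with weights $\theta$. Since $B(c,R)\subset\Omega$, (G3) shows that the principal curvatures at $q_i$ are less than $1/R$. Therefore, for $x$ near $c$ and $n$ large, the function $q\mapsto|q-x|$ on $\partial\Omega_n$ has exactly one critical point in a fixed small neighborhood of $q_i$. Call its value there $d_i^n(x)$. Near $c$ the functions $d_i^n$ converge in $C^2$ to the corresponding functions $d_i$ for $\Omega$, and
\[
\nabla d_i(c)=-\nu_i,\qquad D^2d_i(c)=-A_i(I-RA_i)^{-1}\ \text{ on }\nu_i^\perp .
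\]

Let $x_n$ be a normal pole of $\Omega_n$. It is the center of a configuration whose radius is the inradius $R_n$, and $R_n\to R$. Any cluster point $x$ of $(x_n)_n$ satisfies
\[
0\in\conv\{\nu(q):\ q\in\Dom,\ q=x+R\nu(q)\},
\]
so it is the center of a configuration of radius $R$. By (G1), $x_n\to c$.

By (G2), the feet of the configuration at $x_n$ accumulate only at the points $q_i$, and we have just seen that there is at most one near each $q_i$. There is also at least one, because the convex hull of a proper subfamily of the $\nu_i$ does not contain the origin. Hence $(x_n,R_n,\theta^n)$, where $\theta^n$ are the weights, solves the square system
\begin{equation}\label{system}
d_i^n(x)=r\quad(0\le i\le m),\qquad\sum_i\vartheta_i\nabla d_i^n(x)=0,\qquad\sum_i\vartheta_i=1
\end{equation}
in the unknowns $(x,r,\vartheta)$. By affine independence, $\theta^n\to\theta$.

The limit system has an invertible differential at $(c,R,\theta)$. Indeed, an element $(\xi,\rho,\omega)$ of its kernel satisfies
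\[
-\nu_i\cdot\xi=\rho,\qquad\sum_i\theta_iD^2d_i(c)\xi=\sum_i\omega_i\nu_i,\qquad\sum_i\omega_i=0 .
\]
Averaging the first equations with the weights $\theta_i$ gives $\rho=0$, and so $\xi\in W$. Testing the second equation against $W$ and using (G3) gives $\xi=0$. Then $\omega=0$ by affine independence.

The systems (\ref{system}) converge in $C^1$. So for large $n$ they have at most one solution in a fixed neighborhood of $(c,R,\theta)$, and $\Omega_n$ has only one normal pole.
\end{proof}

\section{A POLE OUTSIDE THE HIGH RIDGE}

In this section we show that the poles cannot be replaced by the high ridge in Theorems \ref{main} and \ref{simple}.

\begin{theorem}\label{example}
For every $N\ge2$ there is a bounded domain $\Omega\subset\R^N$ of class $C^\infty$, diffeomorphic to a ball, with the following properties.
\begin{enumerate}
\item The high ridge is a single point $c_-$.
\item There are a point $c_+\in\Omega$ and numbers $0<\tau_0<\tau_1$ such that, for every $\tau\in[\tau_0,\tau_1]$, there is a normalized ground state $u$ with $u(c_-)=1$ and $u(c_+)=\tau$.
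\end{enumerate}
\end{theorem}

We start from a dumbbell, as in \cite{HSY}, and make a small dent in one of the two balls near the neck. This ball is no longer inscribed, but its center is still a pole. Near the dent a ground state is governed by the other ball, and for this reason a low cone over the dented ball does not feel the dent.

The proof requires the following version of Perron's method.

\begin{lemma}\label{perron}
Let $R=1$. Let $\underline u\not\equiv0$ be a subsolution and $w$ a supersolution with $\underline u\le w\le d$. Then there is a ground state $u$ with $\underline u\le u\le w$.
\end{lemma}

\begin{proof}
Let $u$ be the infimum of the supersolutions lying between $\underline u$ and $w$. By (\ref{harnack}) these functions are $1$-Lipschitz, and hence so is $u$. It is a viscosity supersolution by the usual stability argument \cite[\S4]{CIL}. It is positive in $\Omega$ by (\ref{harnack}) and connectedness.

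Suppose that $\varphi$ touches $u$ from above at $x$, with $|\nabla\varphi(x)|>u(x)$ and $\Delta_\infty\varphi(x)<0$. Then $u(x)>\underline u(x)$, since otherwise $\varphi$ would touch $\underline u$ from above. For small $\rho$, the function $\psi=\varphi+|\cdot-x|^4-\rho^4/2$ satisfies $|\nabla\psi|>\psi>\underline u$ and $\Delta_\infty\psi<0$ in $B(x,\rho)$. It is larger than $u$ near $\partial B(x,\rho)$. Replacing $u$ by $\min\{u,\psi\}$ in this ball contradicts the definition of $u$. So $u$ is also a subsolution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{example}]
We write $x=(x_1,x')\in\R\times\R^{N-1}$. Let $c_\pm=(\pm1,0)$ and $B_\pm=B(c_\pm,1)$, and put $k_\pm(x)=1-|x-c_\pm|$. We fix
\[
\tau_1=\tfrac12e^{-28},\qquad0<\eps<\tau_1/3,\qquad\tau_0=3\eps .
\]
Let $\Omega$ be any domain such that $B_+\not\subset\Omega$ and
\begin{equation}\label{domain}
B_-\cup\big(B_+\setminus\cB(0,\tfrac32\eps)\big)\cup\big\{|x_1|<2\eps,\ |x'|<\tfrac\eps4\big\}\ \subset\ \Omega\ \subset\ B_-\cup B_+\cup B(0,\eps).
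\end{equation}
It can be chosen smooth, of revolution, and diffeomorphic to a ball. To do so, in a meridian half-plane we close the gap between the two discs by a smooth arc lying in $\{|x'|>\eps/2\}\cap B(0,\eps)$, which avoids $B_-$ and enters slightly into $B_+$.

\emph{Step 1: the high ridge.} Let $\Gamma=\{y\in\partial B_+:|y|\ge1\}$, which does not meet $\Omega$, and let $g$ be the distance from $\Gamma$. Seen from $c_+$, the set $\Gamma$ consists of the directions which make an angle at least $\pi/3$ with the direction of the origin. So every direction is within an angle $\pi/3$ of $\Gamma$. For $x\in B_+$ with $|x-c_+|=\lambda$ this gives
\[
g(x)^2\le1+\lambda^2-\lambda .
\]
Thus $g(c_+)=1$, and $g<1$ in $B_+\setminus\{c_+\}$. Since $d\le g$ and $B_+\not\subset\Omega$, we have $d<1$ in $\Omega\cap B_+$. The symmetric argument gives $d<1$ in $B_-\setminus\{c_-\}$. Finally $d\le2\eps$ in $\Omega\cap B(0,\eps)$, because the points $(0,x')$ with $|x'|=\eps$ are not in $\Omega$. Hence $R=1$ and $M=\{c_-\}$.

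\emph{Step 2: supersolutions.} For $\tau\ge\tau_0$ define
\[
w_\tau=d\ \text{ in }\barom\cap\{x_1\le0\},\qquad w_\tau=\min\{d,\tau g\}\ \text{ in }\barom\cap\{x_1>0\}.
\]
In $B(0,\eps)$ we have $\tau g\ge\tau(1-\eps)\ge2\eps\ge d$. So $w_\tau=d$ in $\Omega\cap B(0,\eps)$, which is a neighborhood of $\Omega\cap\{x_1=0\}$. A distance function from a closed set is an infimum of cones of slope $1$, so it is a viscosity supersolution wherever its values lie in $(0,1]$. This applies to $d$ in $\Omega$ and to $g$ in $B_+$. Hence $w_\tau$ is a supersolution, and $w_\tau(c_+)\le\tau$.

A cone $\tau k_\pm$ is a viscosity subsolution. Indeed it is $\infty$-harmonic away from its vertex, and at the vertex its slope equals its value. We apply Lemma \ref{perron} to $\max\{k_-,0\}\le w_{\tau_0}$. This gives a ground state $v\le w_{\tau_0}$ with $v\ge k_-$.

\emph{Step 3: a lower bound around the dent.} We claim that
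\begin{equation}\label{shield}
v\ge\tau_1k_+\qquad\text{on }B_+\cap\partial B(0,2\eps).
\end{equation}
By (\ref{domain}), $d\ge\eps/4$ on the segment from $(-\eps,0)$ to $(2\eps,0)$, and also on the set
\[
F=\{y:\ k_+(y)\ge\eps/4,\ |y|\ge7\eps/4\}.
\]
Let $y\in F$ with $|y|\le9\eps/4$. We join $(-\eps,0)$ to $y$ by following the axis up to $(|y|,0)$ and then an arc of a circle centered at the origin. This arc lies in $F$, because $k_+$ decreases along it. The whole path has length at most $7\eps$, and $d\ge\eps/4$ on it. Since $v(-\eps,0)\ge\eps$, (\ref{harnack}) gives
\[
v(y)\ge e^{-28}\eps=2\tau_1\eps .
\]

Now let $x\in B_+\cap\partial B(0,2\eps)$, so that $k_+(x)\le|x|=2\eps$. If $k_+(x)\ge\eps/4$, we take $y=x$ and (\ref{shield}) follows. Otherwise let $y\in[x,c_+]$ be the point where $k_+(y)=\eps/4$. Then $|y-x|=\eps/4-k_+(x)$, so $y\in F$ and $|y|\le9\eps/4$. By (\ref{harnack}),
\[
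v(x)\ge\frac4\eps\,k_+(x)\,v(y)\ge8\tau_1k_+(x).
\]
This proves (\ref{shield}).

\emph{Step 4: conclusion.} Let $\tau\in[\tau_0,\tau_1]$ and $G=B_+\setminus\cB(0,2\eps)\subset\Omega$. Define
\[
\underline u=\max\{v,\tau k_+\}\ \text{ in }G,\qquad\underline u=v\ \text{ in }\barom\setminus G .
\]
By (\ref{shield}), $\tau k_+\le v$ on $\partial G$. So $\underline u$ is continuous and vanishes on $\Dom$. In $G$ it is a maximum of two viscosity subsolutions. At a point outside $G$, a function touching $\underline u$ from above also touches $v$. Hence $\underline u$ is a subsolution.

Let us check that $\underline u\le w_\tau$. We have $v\le w_{\tau_0}\le w_\tau$ and $k_+\le g$. For $x\in G$, (\ref{domain}) and $k_+(x)\le|x|$ give
\[
d(x)\ge\min\{k_+(x),\,|x|-\tfrac32\eps\}\ge\tfrac14k_+(x)\ge\tau k_+(x).
\]
By Lemma \ref{perron} there is a ground state $u$ with $\underline u\le u\le w_\tau\le d$. Then $u(c_+)=\tau$ and $u(c_-)=1=\max u$.
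\end{proof}

\begin{remark}
In the domain of Theorem \ref{example} the measures $f_p$ converge to the Dirac mass at $c_-$. All the ground states constructed above are $1$-Lipschitz and equal to $1$ at $c_-$, so all of them are optimal potentials for the limit transport problem of \cite{CDJ}. That problem, even together with equation (\ref{eq}), therefore does not single out one function. We do not determine here which of these ground states are cluster points of $(u_p)_p$.

Note also that having a single pole is sufficient for simplicity but not necessary. The stadium has a segment of poles and, by \cite{Yu}, a unique normalized ground state.
\end{remark}

\renewcommand{\refname}{REFERENCES}
\begin{thebibliography}{99}

\bibitem{AS} S. N. Armstrong and C. K. Smart, An easy proof of Jensen's theorem on the uniqueness of infinity harmonic functions, \emph{Calc. Var. Partial Differential Equations} 37 (2010), 381--384.

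\bibitem{Bh} T. Bhattacharya, On the behaviour of $\infty$-harmonic functions on some special unbounded domains, \emph{Pacific J. Math.} 219 (2005), 237--253.

\bibitem{BK} L. Bungert and Y. Korolev, Eigenvalue problems in $L^\infty$: optimality conditions, duality, and relations with optimal transport, \emph{Comm. Amer. Math. Soc.} 2 (2022), 345--373.

\bibitem{CDJ} T. Champion, L. De Pascale and C. Jimenez, The $\infty$-eigenvalue problem and a problem of optimal transportation, \emph{Commun. Appl. Anal.} 13 (2009), 547--565; arXiv:0811.1934.

\bibitem{CEG} M. G. Crandall, L. C. Evans and R. F. Gariepy, Optimal Lipschitz extensions and the infinity Laplacian, \emph{Calc. Var. Partial Differential Equations} 13 (2001), 123--139.

\bibitem{CGW} M. G. Crandall, G. Gunnarsson and P. Wang, Uniqueness of $\infty$-harmonic functions and the eikonal equation, \emph{Comm. Partial Differential Equations} 32 (2007), 1587--1615.

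\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.

\bibitem{FS} A. Fathi and A. Siconolfi, PDE aspects of Aubry--Mather theory for quasiconvex Hamiltonians, \emph{Calc. Var. Partial Differential Equations} 22 (2005), 185--228.

\bibitem{GG} M. Golubitsky and V. Guillemin, \emph{Stable Mappings and Their Singularities}, Graduate Texts in Mathematics 14, Springer, New York, 1973.

\bibitem{HSY} R. Hynd, C. K. Smart and Y. Yu, Nonuniqueness of infinity ground states, \emph{Calc. Var. Partial Differential Equations} 48 (2013), 545--554.

\bibitem{J} R. Jensen, Uniqueness of Lipschitz extensions: minimizing the sup norm of the gradient, \emph{Arch. Rational Mech. Anal.} 123 (1993), 51--74.

\bibitem{JLM} P. Juutinen, P. Lindqvist and J. J. Manfredi, The $\infty$-eigenvalue problem, \emph{Arch. Ration. Mech. Anal.} 148 (1999), 89--105.

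\bibitem{LL} E. Lindgren and P. Lindqvist, On $\infty$-ground states in the plane, \emph{Math. Res. Lett.} 30 (2023).

\bibitem{Yu} Y. Yu, Some properties of the ground states of the infinity Laplacian, \emph{Indiana Univ. Math. J.} 56 (2007), 947--964.

\end{thebibliography}

\end{document}
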